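# PENALIZED LIKELIHOOD, THE BAUM WELCH ALGORITHM AND DIAGONAL BALANCING OF NONNEGATIVE POSITIVE DEFINITE MATRICES FROM ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $K$ be a symmetric positive definite matrix with nonnegative entries. Micchelli and Olsen showed that the associated penalized likelihood is maximized on the nonnegative orthant by the positive vector that scales $K$ to a doubly stochastic matrix. They also showed that a Baum Welch update increases this likelihood, and stated that its iterates converge to the maximizer. We obtain all three assertions, for every positive starting vector, by three substitutions in one inequality. That inequality is a weighted sum of instances of $\log t\le t-1$.

## BACKGROUND

### 1. Field

This note concerns penalized likelihood estimation with nonnegative kernels, and in particular the proof that a multiplicative iteration computes the estimator.

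### 2. Background Description

Consider a density model $f=\sum_j c_jk(\cdot,x^j)$, where $k$ is a nonnegative reproducing kernel whose Gram matrix $K$ at the data $x^1,\dots,x^n$ is positive definite. The likelihood of the data, multiplied by the penalty $e^{-\|f\|^2/2}$, equals

$$P_K(c)=\Pi(Kc)\,e^{-\frac12c^TKc},\qquad \Pi(v):=\prod_i v_i. \tag{1}$$

This function is studied in C. A. Micchelli and P. A. Olsen, U.S. Patent 6,374,216 B1, 2002, called "the patent" below. The patent does not designate a main theorem. The result that joins the three subjects of its title is Theorem 8, with the convergence statement that follows it and with Theorem 5, which identifies the limit. We take these together as the main theorem.

The patent's argument uses a scaling lemma, a Hessian computation and a reduction to an ellipsoid. It then applies Lagrange multipliers and Jensen's inequality to an auxiliary function built from a power series. Convergence is asserted without proof. It does not follow from ascent alone, since one must exclude nonoptimal limit points on the boundary of the orthant.

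Shorter arguments are available for the separate parts. Ascent by Jensen's inequality is classical, see L. E. Baum, T. Petrie, G. Soules and N. Weiss, *Ann. Math. Statist.* 41, pp. 164–71, 1970; T. M. Cover, "An algorithm for maximizing expected log investment return," *IEEE Trans. Inform. Theory* 30, pp. 369–73, 1984; P. G. Doyle and J. Reeds, "The knee-jerk mapping," arXiv:math/0606068.

For convergence without a penalty, see I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions*, Suppl. 1, pp. 205–37, 1984; R. Zhao, "Convergence rate analysis of the multiplicative gradient method for PET-type problems," arXiv:2109.05601. Zhao obtains the rate $O(1/r)$ after $r$ steps from three lemmas: the Kuhn–Tucker conditions, Cover's ascent inequality, and a second Jensen estimate whose weights come from those conditions.

Convex penalties are treated in T. Modrzyk, E. Bretin and V. Maxim, "Right Bregman proximal gradient with application to Poisson inverse problems," arXiv:2610.06579, 2026. Their scheme includes the update considered here. They prove monotonicity through relative smoothness in mirror coordinates, and a rate for function values by extending Zhao's argument.

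## SUMMARY

The shortest route to the main theorem that we can assemble from this literature has three separate arguments. Concavity identifies the maximizer, one Jensen estimate gives ascent, and another, combined with the optimality conditions, gives convergence of the values. Convergence of the vectors is deduced afterwards.

We replace all of these by inequality (7) below, which compares a vector $x$, its update $y$ and an arbitrary vector $w$. If $u$ is the balancing vector, then

- $x=y=u$ identifies the maximizer;
- $w=x$ gives strict ascent;
- $w=u$ gives convergence of the vectors themselves.

No Hessian, multiplier, auxiliary ascent function or subsequence enters the proof of the main theorem. Calculus is used only in Lemma 2, to show that the balancing equations have a unique positive solution.

The closest earlier work is that of Csiszár and Tusnády, cited above. For the unpenalized update, Lemma 1 is their four points property, and estimating it by $\log t\le t-1$ is their device. Our step is to leave a linear term in that estimate unevaluated. The balancing equation turns this term into the quadratic penalty together with an exact squared distance, and that squared distance gives all three conclusions.

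The divergence $D$ below also appears in S. Chrétien and A. O. Hero, "On EM algorithms and their proximal generalizations," arXiv:1201.5912. Lemma 2 is due to A. W. Marshall and I. Olkin, *Numer. Math.* 12, pp. 83–90, 1968. We prove it with the logarithmic barrier of L. Khachiyan and B. Kalantari, "Diagonal matrix scaling and linear programming," *SIAM J. Optim.* 2, pp. 668–72, 1992. Our contribution is the proof of the main theorem rather than its statement, and no cited result is assumed.

## DETAILED DESCRIPTION

### The Basic Inequality

Products $x\cdot y$, quotients, inverses and logarithms of vectors are taken coordinatewise. We write $e=(1,\dots,1)^T$, and $x>0$ means that every coordinate is positive.

Let $A$ be an $n\times k$ matrix with nonnegative entries and with no zero row or column. Call $w\in R_+^k$ *admissible* if $Aw>0$. Every positive vector is admissible, and $\Pi(Aw)=0$ if $w\in R_+^k$ is not admissible. For admissible $w$, put

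$$L(w)=\log\Pi(Aw),\qquad p_{ij}(w)=\frac{A_{ij}w_j}{(Aw)_i},\qquad z(w)=w\cdot A^T\big((Aw)^{-1}\big).$$

The matrix $p(w)$ has row sums $1$ and column sums $z_j(w)$. Thus $e^Tz(w)=n$, and $z(w)>0$ when $w>0$. For $x>0$, define

$$D(w,x)=\sum_{i,j}p_{ij}(w)\log\frac{p_{ij}(w)}{p_{ij}(x)},$$

omitting the terms with $p_{ij}(w)=0$.

We use $\log t\le t-1$ in the form

$$p\log(q/p)\le q-p,\qquad p,q>0, \tag{2}$$

where equality holds only for $p=q$. Summing (2) with $p=p_{ij}(w)$ and $q=p_{ij}(x)$ gives $D(w,x)\ge0$. Clearly $D(x,x)=0$.

**Lemma 1:** *Let $x,y>0$ and $g=z(x)/y$. Every admissible $w$ satisfies*

$$L(w)-L(y)\le g^T(w-y)+D(w,x)-D(w,y). \tag{3}$$

**Proof:** The number $q_{ij}=p_{ij}(x)\,w_j/y_j$ is positive exactly when $p_{ij}(w)$ is, and in that case

$$\frac{q_{ij}}{p_{ij}(w)}=\frac{(Aw)_i}{(Ay)_i}\,\frac{p_{ij}(x)}{p_{ij}(y)}.$$

Take logarithms, multiply by $p_{ij}(w)$ and sum. By (2),

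$$L(w)-L(y)+D(w,y)-D(w,x)\le\sum_{i,j}\big(q_{ij}-p_{ij}(w)\big)=g^Tw-n.$$

Finally, $n=e^Tz(x)=g^Ty$. ∎

### Penalized Likelihood on the Orthant

In this section and the next, $A=K$ is an $n\times n$ symmetric positive definite matrix with nonnegative entries. Its diagonal is positive, so it has no zero row or column. Write

$$\|c\|_K^2=c^TKc,\qquad F(c)=\log P_K(c)=L(c)-\tfrac12\|c\|_K^2.$$

**Lemma 2:** *For each $z>0$ there is exactly one $y>0$ with $y\cdot Ky=z$.*

**Proof:** The solutions are the critical points of the strictly convex function

$$\Phi(y)=\tfrac12y^TKy-z^T\log y,\qquad y>0,$$

so there is at most one. We have $\Phi(y)\ge\sum_j\big(\tfrac12K_{jj}y_j^2-z_j\log y_j\big)$. Each summand is bounded below and tends to $+\infty$ as $y_j\to0$ or $y_j\to\infty$. Hence $\Phi$ attains its minimum. ∎

We can now prove the main theorem.

**Theorem 1:** *Let $K$ be symmetric and positive definite with nonnegative entries.*

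*(a) There is exactly one $u>0$ with $u\cdot Ku=e$, and it is the unique maximizer of $P_K$ on $R_+^n$.*

*(b) For each $x>0$ there is exactly one $y>0$ with*

$$y\cdot Ky=x\cdot K\big((Kx)^{-1}\big). \tag{4}$$

*It satisfies $y^TKy=n$. Moreover, $P_K(y)>P_K(x)$ unless $y=x$, and $y=x$ if and only if $x=u$.*

*(c) Starting from any $x^0>0$, the iterates $x^r$ of (4) converge to $u$. For $r\ge1$,*

$$\tfrac12\|x^r-u\|_K^2\le F(u)-F(x^r)\le\frac{D(u,x^0)}{r}. \tag{5}$$

**Proof:** Lemma 2 gives the existence and uniqueness of $u$ and $y$. Summing the coordinates in (4) gives $y^TKy=n$. Since $K$ is invertible, $y=x$ holds exactly when $x=(Kx)^{-1}$, that is, when $x=u$.

Equation (4) says that $g=Ky$ in Lemma 1. Substitute the identity

$$(Ky)^T(w-y)=\tfrac12\|w\|_K^2-\tfrac12\|y\|_K^2-\tfrac12\|w-y\|_K^2 \tag{6}$$

into (3). For every admissible $w$ we obtain

$$\boxed{\,F(w)-F(y)+\tfrac12\|w-y\|_K^2\le D(w,x)-D(w,y).\,} \tag{7}$$

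*Take $x=y=u$.* Then $F(u)-F(w)\ge\frac12\|w-u\|_K^2$. Since $P_K$ vanishes at the inadmissible vectors of $R_+^n$, this proves (a). It also proves the first inequality in (5).

*Take $w=x$.* Then $F(y)-F(x)\ge\frac12\|x-y\|_K^2+D(x,y)$. Since $D\ge0$, this proves (b).

*Take $w=u$.* Sum (7) over the first $r$ steps. The right side telescopes, and the ascent in (b) gives

$$r\big(F(u)-F(x^r)\big)\le\sum_{s=1}^r\big(F(u)-F(x^s)\big)\le D(u,x^0).$$

This completes (5), and hence (c). ∎

**Remark:** The patent takes $x$ on the ellipsoid $x^TKx=n$, a restriction not needed here. For the starting vector $e$, or any positive multiple of it, the constant in (5) has an explicit bound. The matrix $p_{ij}(u)=u_iK_{ij}u_j$ is doubly stochastic, so $u_i^2K_{ii}\le1$ and

$$D(u,e)=\sum_i\log\big(u_i^2(Ke)_i\big)\le\sum_i\log\frac{(Ke)_i}{K_{ii}}.$$

### Penalized Likelihood on a Simplex

The main proof is complete. The same lemma also handles the patent's two iterations on simplices. For $b>0$, let $S^n(b)=\{c\in R_+^n:b^Tc=1\}$.

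**Theorem 2:** *Let $K$ be as in Theorem 1 and let $b>0$. Then $P_K$ has a unique maximizer $v$ on $S^n(b)$. For each positive $x\in S^n(b)$ there is exactly one positive $y\in S^n(b)$ with*

$$y\cdot Ky=x\cdot K\big((Kx)^{-1}\big)-\gamma\,y\cdot b,\qquad\gamma=n-y^TKy. \tag{8}$$

*We have $P_K(y)>P_K(x)$ unless $x=v$. The iterates converge to $v$ from every positive starting vector in $S^n(b)$.*

**Proof:** Restrict the function $\Phi$ of Lemma 2, with $z=z(x)$, to the positive vectors of $S^n(b)$. As before, it has exactly one critical point. The condition for a critical point is $z(x)/y=Ky+\gamma b$ for some scalar $\gamma$. Taking the inner product with $y$ forces $\gamma=n-y^TKy$, so this condition is (8).

Thus $g=Ky+\gamma b$ in Lemma 1. Since $b^T(w-y)=0$ on $S^n(b)$, inequality (7) holds for every admissible $w\in S^n(b)$. The choice $w=x$ gives $P_K(y)>P_K(x)$ unless $y=x$.

Let $v$ be any maximizer. One exists by compactness, and it is admissible because $P_K(v)>0$. The choice $w=v$ gives

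$$\tfrac12\|v-y\|_K^2\le D(v,x)-D(v,y).$$

Therefore $y=x$ forces $x=v$. Summing along the iteration gives $\sum_r\|v-x^r\|_K^2<\infty$, so $x^r\to v$. A sequence has only one limit, so $v$ is unique. ∎

### Likelihood Without a Penalty

We return to a rectangular matrix $A$, and write $M_A(c)=\Pi(Ac)$ and $S^k=S^k(e)$. Here the argument is essentially that of Csiszár and Tusnády, cited above.

**Theorem 3:** *Let $A$ be an $n\times k$ matrix with nonnegative entries and no zero row or column. For positive $x\in S^k$, the vector*

$$y=\tfrac1n\,x\cdot A^T\big((Ax)^{-1}\big)$$

*is positive and lies in $S^k$. We have $M_A(y)\ge M_A(x)$, with strict inequality unless $x$ maximizes $M_A$ on $S^k$. If $A$ has rank $k$, the maximizer is unique and the iterates converge to it from every positive starting vector in $S^k$.*

**Proof:** Since $y=z(x)/n$, it is positive and lies in $S^k$. In Lemma 1 we have $g=ne$, so every admissible $w\in S^k$ satisfies

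$$L(w)-L(y)\le D(w,x)-D(w,y). \tag{9}$$

The choice $w=x$ gives $L(y)-L(x)\ge D(x,y)\ge0$. If $L(y)=L(x)$, then $p(x)=p(y)$ by the equality case of (2). The right side of (9) then vanishes for every $w$, so $x$ is a maximizer.

Now let $v$ be a maximizer. Summing (9) with $w=v$ shows that $L(x^r)\to L(v)$. If $A$ has rank $k$, then $L$ is strictly concave on the convex set of admissible vectors, so $v$ is unique. Every limit point of the iterates in the compact set $S^k$ is a maximizer, and hence $x^r\to v$. ∎

**Remark:** Theorem 9 of the patent does not exclude zero columns, but its conclusion $y>0$ requires their exclusion. In its Theorem 10, the rank hypothesis already excludes them.

The correspondence with the patent is as follows.

1. Theorem 1 contains its Theorems 5 and 8 and the convergence statement after its equation (32).
2. Theorem 2 contains its Theorem 4 and adds convergence.
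3. Theorem 3 gives its Theorem 9, with the correction just noted, and its Theorem 10.
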